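# Optimal gradients for the hardware-efficient ansatz via Gaussian mixture initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Shang showed that a Gaussian mixture initialization of the hardware-efficient ansatz with $N$ qubits and $L$ blocks gives every Pauli observable a mean squared gradient norm of at least $\frac14-\frac1{8L}$. With the same circuit and the same mixture distributions, we raise this bound to $\Omega(L\min\{L,N\})$, both in expectation and with high probability. We prove that this order cannot be exceeded at any parameter value. For observables acting on all qubits, we also enlarge the admissible variance from order $1/(NL)$ to order $1/(L+N\log L)$. This is optimal up to a logarithmic factor when $L$ is a sublinear power of $N$. Finally, we treat arbitrary Hermitian observables and obtain the optimal order $NL\min\{L,N\}^2$ for extensive local Hamiltonians.

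---

*Introduction.*—A variational quantum algorithm minimizes the expectation value of an observable over the parameters of a quantum circuit. The hardware-efficient ansatz, which alternates fixed entangling layers with single-qubit rotations, is a standard choice of circuit. With uniformly random parameters, its gradients can be exponentially small when the circuit is deep or the observable is global [1,2]. This is the barren plateau problem.

Several initialization strategies provably avoid it. Small Gaussian [3] or uniform [4] angles give inverse-polynomial bounds for local observables. Park, Kang and Huh [5] showed that a partial derivative of order one at the origin persists for angles of size $O(1/(NL))$. Their examples have one such derivative per layer, hence a squared gradient norm of order at least $L$. Meyer et al. [6] add Clifford gates to the circuit and obtain derivatives of order one at a variance of roughly one over the number of parameters. For specially structured circuits they report this for up to half of the parameters. General theories of trainable patches and of inequivalent initializations appear in [7,8].

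The closest work is that of Shi and Shang [9], who introduced the Gaussian mixture model (GMM) as an initialization. For any Pauli string of weight $S$, with variance $\sigma^2=1/(2LS)$ and no change to the circuit, their main theorem gives
$$\mathbb E\|\nabla f\|^2\ge \frac14-\frac1{8L}.\tag{1}$$
To our knowledge, the largest gradient that an initialization of this ansatz can deliver has not been determined. Nor has it been settled whether global observables require a variance as small as $1/(NL)$.

In this letter we prove the following. (1) For every Pauli string, the optimal squared gradient norm is $\Theta(L\min\{L,N\})$, and an explicit GMM attains it. (2) For every Pauli string, a variance of order $1/(L+N\log L)$ suffices for a large gradient, with a nearly matching converse at weight $N$ and depth $L\ll N$. (3) The lower bounds extend to Pauli sums with arbitrary real coefficients. (4) For every Hermitian observable and $L\ge N$, the optimum is $NL$ times the squared range of the cost, up to constants and a halving of the depth.

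We borrow phase accumulation in Greenberger–Horne–Zeilinger (GHZ) states, and the corresponding variance bound, from quantum metrology [10]. We also use light-cone limits on correlations [11] and the Pauli-path expansion [12].

*Notations and framework.*—There are $N\ge4$ qubits on an open chain or a ring, and $C$ is the product of the $CZ$ gates on all neighboring pairs. As in [9], each of the $L$ blocks applies $C$, then $R_x$ on every qubit, then $R_y$ on every qubit, where $R_x(t)=e^{-itX/2}$ and $R_y(t)=e^{-itY/2}$. The circuit $U(\theta)$ has $m=2NL$ parameters, and the cost is
$$f(\theta)=\langle\mathbf 0|U(\theta)^\dagger O\,U(\theta)|\mathbf 0\rangle .$$
We write $\partial_k=\partial/\partial\theta_k$ and $\bar O=2^{-N}\operatorname{Tr}O$. Norms are Euclidean for vectors and spectral for operators. The weight of a Pauli string is its number of non-identity factors.

A GMM of variance $\sigma^2$ is the law of $\mu+\sigma\xi$, where $\xi$ is a standard Gaussian vector and $\mu$ is an independent random center taking finitely many values. We use two distributions from [9]:
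$$\mathcal G_2=\tfrac12\mathcal N(-\tfrac\pi2,\sigma^2)+\tfrac12\mathcal N(\tfrac\pi2,\sigma^2),\qquad
\mathcal G_3=\tfrac14\mathcal N(-\pi,\sigma^2)+\tfrac12\mathcal N(0,\sigma^2)+\tfrac14\mathcal N(\pi,\sigma^2).$$
A *Clifford point* is a vector $\mu\in(\frac\pi2\mathbb Z)^m$. The GMM $\mathcal G[\mu]$ draws the parameters independently. It takes $\theta_k$ from $\mathcal G_2$ if $\mu_k$ is an odd multiple of $\pi/2$, and from $\mathcal G_3$ otherwise.

*Main results.*—We first take a single Pauli string $O=o_1\otimes\cdots\otimes o_N$. Fix a site $s$ with $o_s\ne I$, called the root. In our basic scheme, the first $L-1$ blocks grow a GHZ state on $2p+1$ sites from the root, hold it, and shrink it back. The last block follows Table I.

**Table I.** Centers of the $(R_x,R_y)$ angles on qubit $n$ in the last block. An entry $\frac\pi2$ calls for $\mathcal G_2$, and an entry $0$ for $\mathcal G_3$.

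| $o_n$ | $X$ | $Y$ | $Z$ | $I$ |
|---|---|---|---|---|
| $n\ne s$ | $(0,\frac\pi2)$ | $(\frac\pi2,0)$ | $(0,0)$ | $(0,0)$ |
| $n=s$ | $(\frac\pi2,\frac\pi2)$ | $(0,0)$ | $(\frac\pi2,0)$ | – |

**Theorem 1.** *Let $O$ be a Pauli string of weight $S\ge1$, and let $p$ be an integer with $1\le p\le N/2-1$. In each case below there are an explicit Clifford point $\mu$ and a set $K$ of parameters such that, under $\mathcal G[\mu]$ and for every $\sigma$,*
$$\mathbb E\,\partial_kf=0\ \text{ for all }k,\qquad \mathbb E(\partial_kf)^2\ge e^{-\kappa\sigma^2}\ \text{ for all }k\in K,$$
$$\mathbb E\|\nabla f\|^2\ge|K|e^{-\kappa\sigma^2},\qquad \Pr\big[\|\nabla f\|^2\ge|K|/2\big]\ge1-2\kappa\sigma^2 .$$

*(a) If $L\ge4p+2$, this holds with $|K|\ge p(L-4p)$ and $\kappa=2L(S+2p+2)$.*

*(b) If $L\ge\max\{160,16p\}$, it holds with $|K|\ge pL/4$ and $\kappa=160N\log_2L+16pL$.*

*Proof outline.* While the GHZ state is held, $p$ angles in each block add to its relative phase. Along these coordinates $f=\pm\sin\sum_{k\in K}\theta_k$. The Gaussian fluctuations cost at most a factor $e^{-\sigma^2}$ for each rotation that anticommutes with the back-propagated observable. For (b), the final blocks also compress that observable, so that its weight is $O(1+N/t)$ after $t$ blocks. Complete proofs of all theorems are in the Supplemental Materials.

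For $L\ge8$, take $p=\min\{\lfloor L/8\rfloor,\lfloor N/2\rfloor-1\}$, which is at least $\min\{L,N\}/16$. Case (a) with $\sigma^2\le1/\kappa$ gives
$$\mathbb E\|\nabla f\|^2\ge\frac{L\min\{L,N\}}{32e}.\tag{2}$$
When $L\ge N$, a constant fraction of all partial derivatives therefore has variance of order one.

For low-weight strings, (2) uses a smaller variance than (1). To keep exactly $\sigma^2=1/(2LS)$, impose $p\le S$ as well. The bound is then $e^{-5}L\min\{L,S\}/32$, which still grows at least linearly in $L$. Case (b) with $p=1$ gives $\Omega(L)$ at a variance of order $1/(L+N\log L)$.

The next theorem limits both the gradient and the variance.

**Theorem 2.** *(a) For every Hermitian $O$ and every $\theta$,*
$$\|\nabla f(\theta)\|^2\le L\min\{N,2L\}\,\|O\|^2 .$$

*(b) If $O$ is a Pauli string of weight $N$ and $N\ge7L$, then every GMM of variance $\sigma^2$, with arbitrary centers, satisfies*
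$$\mathbb E\|\nabla f\|^2\le2NL\exp\Big(-\frac N{56}\min\Big\{\sigma^2,\frac1{2L}\Big\}\Big).$$

*Proof outline.* For (a), the uncertainty relation bounds each directional derivative by the fluctuation of a sum of generators, and distant generators are uncorrelated. For (b), we bound $f^2$ by a product of local return probabilities, each of which is lowered by the randomness in the last block.

Thus (2) has the optimal order for every Pauli string. For $L<8$, the bound (1) already has that order. When $1\ll N\ll L$ and $\kappa\sigma^2\to0$, the lower and upper bounds are $(\frac12-o(1))NL$ and $NL$.

Now take a string of weight $N$ and $L=\lfloor N^a\rfloor$ with $0<a<1$. Theorem 1(b) gives at least inverse-polynomial gradients for $\sigma^2=O(1/N)$. Theorem 2(b) rules them out for $\sigma^2=\omega(\log N/N)$.

We turn to linear combinations. Let $f_P$ be the cost of a Pauli string $P$, and let $S_P$ be its weight.

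**Theorem 3.** *Let $O=\sum_Pc_PP$ with real coefficients, and build $\mu$ from a term $P\neq I$ as in Theorem 1. Under $\mathcal G[\mu]$, whatever the other terms are, $\mathbb E\|\nabla f\|^2\ge c_P^2|K|e^{-\kappa\sigma^2}$. In case (a),*
$$\mathbb E\|\nabla f\|^2\ge p(L-4p)\sum_{Q\in\mathcal K}c_Q^2\,e^{-2L(S_Q+2p+2)\sigma^2},$$
*where $\mathcal K$ contains the terms that agree with $P$ at the root and elsewhere differ from it only by exchanges of $I$ and $Z$.*

*Proof outline.* The cross terms vanish, as in [9,13], and Theorem 1 applies to each listed term.

Some observables have only exponentially small Pauli coefficients. For others, the terms can be made to add coherently. The last theorem covers both situations. Its input is any circuit whose cost differs from $\bar O$, for example one block preparing a product state.

**Theorem 4.** *Let $O$ be Hermitian and $L=L_0+L_1$. Let $U_0$ be a fixed circuit of $L_0\ge0$ blocks, and put*
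$$\delta=\big|\langle\mathbf 0|U_0^\dagger OU_0|\mathbf 0\rangle-\bar O\big|>0,\qquad\Lambda=\|O-\bar O\|.$$
*Let $p$ be an integer with $1\le p\le\min\{L_1/60,(N-2)/4\}$. For every $\sigma^2\le p\delta/(\pi N^2L\Lambda)$, an efficiently samplable GMM of variance $\sigma^2$ satisfies*
$$\mathbb E\|\nabla f\|^2\ge\frac{p^2L_1}{80N}\,\delta^2 .$$

*Proof outline.* Several GHZ registers in parallel steer the input of $U_0$ from $|\mathbf 0\rangle$ to a random basis state. On average the cost changes by $\delta$ along the way, and order $pL_1$ parameters control each register.

Let $\delta_L=\max_\theta|f-\bar O|$ for the circuit with $L$ blocks. Every partial derivative is at most $\delta_L$ in absolute value. Apply Theorem 4 with $L_0=\lfloor L/2\rfloor$ and the largest allowed $p$. For $N\ge6$ and $L\ge\max\{N,120\}$ we have $p\ge N/240$, so every Hermitian $O$ satisfies
$$c\,NL\,\delta_{\lfloor L/2\rfloor}^2\le\max_\theta\|\nabla f\|^2\le2NL\,\delta_L^2\tag{3}$$
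with an absolute constant $c>0$.

*Examples.*—The following values come from the theorems, not from simulations.

First consider the transverse-field Ising model $O=\sum_nZ_nZ_{n+1}-\sum_nX_n$. With $L_0=0$ we have $\delta\ge N-1$. For $L\ge60$ and $N\ge6$, Theorem 4 gives
$$\mathbb E\|\nabla f\|^2=\Omega\big(NL\min\{L,N\}^2\big).$$
This is $\Omega(N^4)$ at $L=N$, whereas the bounds of [4,9] for Ising chains have order at most $N$. The order is optimal, because each of the $2NL$ parameters influences only $O(\min\{L,N\})$ terms. With $L_0=1$, the same argument covers every finite-range Hamiltonian with bounded terms for which some product state has $\delta=\Omega(N)$.

Next take $O=X^{\otimes20}$ and $\sigma^2=1/(2LS)$, as in [9]. Theorem 1(a) gives more than $1.2$ at $L=8$ with $p=1$, and more than $77$ at $L=100$ with $p=9$. The bound (1) stays below $0.25$.

Finally, all Pauli coefficients of $O=|\mathbf 0\rangle\langle\mathbf 0|$ are at most $2^{-N}$, but $\delta=1-2^{-N}$. In the range of (3), Theorem 4 gives the optimal order $NL$.

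*Conclusion.*—We have determined the order of the largest gradient that initialization can give this ansatz for Pauli strings and extensive local Hamiltonians, and we have shown that Gaussian mixtures attain it. The exact constant for deep circuits and the logarithmic gap in the variance remain open. Like (1), our bounds concern the start of training. They imply neither convergence nor hardness of classical simulation.

---

# SUPPLEMENTAL MATERIALS

## Preliminaries

Bits are added modulo 2. We write $\mathbf 1_k$ for a unit vector and $Z^z=\prod_nZ_n^{z_n}$. To propagate an operator $Q$ backward through a gate $V$ is to replace it by $V^\dagger QV$. If $g$ is a Hermitian unitary that anticommutes with $Q$, then
$$e^{itg/2}Qe^{-itg/2}=\cos t\;Q+\sin t\;igQ.\tag{S1}$$
The cost is therefore affine in $(\cos\theta_k,\sin\theta_k)$, which gives the parameter-shift rule
$$\partial_kf(\theta)=\tfrac12\big[f(\theta+\tfrac\pi2\mathbf 1_k)-f(\theta-\tfrac\pi2\mathbf 1_k)\big].\tag{S2}$$
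By iteration, every partial derivative of positive order is bounded by $\max|f-\bar O|\le\|O-\bar O\|$.

At a Clifford point, a Pauli string $P$ remains a signed Pauli string as it propagates backward. Its *exposure* at that point is the number of rotations whose generator anticommutes with the string arriving there.

Put $h=R_y(\pi/2)$, so that $h^\dagger Xh=Z$ and $h^\dagger Zh=-X$. Call a set $A$ of sites *independent* if no two of them are neighbors, and write $h_A=\prod_{v\in A}h_v$. When the sites outside an independent set $A$ are in a basis state $x$, the $CZ$ gates touching $v\in A$ act as $Z_v^{\sum_{u\sim v}x_u}$. Hence
$$h_A^\dagger Ch_A|x\rangle=\pm|x'\rangle,\qquad x'_v=\begin{cases}x_v+\sum_{u\sim v}x_u,&v\in A,\\ x_v,&v\notin A.\end{cases}\tag{S3}$$

## Technical lemmas

**Lemma 1.** *Let $\mu$ be a Clifford point, $\theta\sim\mathcal G[\mu]$ and $O=\sum_Pc_PP$. Then*
$$\mathbb E\,\partial_kf=0,\qquad\mathbb E(\partial_kf)^2=\sum_Pc_P^2\,\mathbb E(\partial_kf_P)^2.$$
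*If $\partial_kf_P(\mu)\ne0$ and the exposure of $P$ at $\mu+\frac\pi2\mathbf 1_k$ is at most $\kappa$, then $\mathbb E(\partial_kf_P)^2\ge e^{-\kappa\sigma^2}$.*

*Proof.* Put $t=\theta-\mu$. Modulo $2\pi$, the $t_j$ are independent, and each is an $\mathcal N(0,\sigma^2)$ variable plus an independent uniform element of $\{0,\pi\}$. The functions $1,\cos t_j,\sin t_j$ are thus pairwise orthogonal, and
$$\alpha:=\mathbb E\cos^2t_j=e^{-\sigma^2}\cosh\sigma^2\ge e^{-\sigma^2}.$$

Propagate $P$ backward. A string that commutes with the generator of rotation $j$ is unchanged. By (S1), an anticommuting string splits into two terms: $\cos t_j$ times its image at angle $\mu_j$, and $\sin t_j$ times its image at angle $\mu_j+\frac\pi2$. Consequently
$$f_P=\sum_\omega a_\omega\prod_j\omega_j(t_j),\qquad\omega_j\in\{1,\cos,\sin\},\quad a_\omega\in\{0,\pm1\},$$
where distinct paths starting from $P$ have distinct words $\omega$.

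The word also determines $P$. Consider its two letters on site $n$ in the last block.

- If the $R_y$ letter is $1$, then $P_n\in\{I,Y\}$, and $P_n=I$ exactly when the $R_x$ letter is $1$.
- Otherwise $P_n\in\{X,Z\}$. The $R_y$ letter specifies a permutation of $\{X,Z\}$ up to sign, and the image of $P_n$ is $\pm X$ exactly when the $R_x$ letter is $1$.

The derivative $\partial_k$ removes the words with $\omega_k=1$. In the others it exchanges $\cos$ and $\sin$ at position $k$, up to sign. The resulting monomials have mean zero and are pairwise orthogonal, even for different $P$. This proves both identities.

If $\partial_kf_P(\mu)\ne0$, some path with $a_\omega=\pm1$ has a sine at $k$ and no other sine. That path is the propagation of $P$ at $\mu+\frac\pi2\mathbf 1_k$. Its derivative is a product of at most $\kappa$ cosines, so it contributes at least $\alpha^\kappa$. ∎

**Lemma 2.** *Suppose that in some consecutive layers all angles are multiples of $\pi/2$ and vanish outside a set $D$ of sites. Let a Pauli string with support $W$ have only factors $I$ and $Z$ outside $D$. As it propagates backward through these layers, its support stays within $W$, $D$ and the neighbors of $D$.*

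*Proof.* Rotations preserve the support and change no factor outside $D$. Up to sign, the layer $C$ multiplies the string by $Z$ on the neighbors of each site carrying $X$ or $Y$. By induction, all sites carrying $X$ or $Y$ lie in $D$. ∎

**Lemma 3.** *Let $J$ be a set of sites that induces a tree with root $s$ and height $w$. Let $A\subseteq J$ be independent, and suppose each of its sites has an even number of neighbors in $J$. Let $L\ge2w+2$. There are a Clifford setting of the first $L-1$ blocks, vanishing outside $J$, and a set $K$ of*
$$|K|=|J|-1+(L-2w-2)|A|$$
*parameters on $J$ in these blocks, all set to zero, with the following property. If the parameters in $K$ are given arbitrary values with sum $\Sigma$, the state entering the rotations of block $L$ is, up to a phase,*
$$\big(|\mathbf 0\rangle+e^{i\Sigma}|\mathbf 1_s\rangle\big)/\sqrt2 .$$

*Proof.* Put $T=L-2$. Define $A_1,\dots,A_T$ by listing the levels $1,\dots,w$ of the tree, then $A$ repeated $T-2w$ times, then the levels $w,\dots,1$. All these sets are independent. Put $A_0=A_{T+1}=\emptyset$.

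For $0\le t\le T$, let the $R_y$ layer of block $t+1$ be $h_{A_{t+1}}h_{A_t}^\dagger$. In block 1, add $\pm\pi/2$ to the $R_y$ angle on $s$, with the sign fixed below. Let $K$ consist of the $R_x$ angles $\eta_{t,v}$ of block $t+1$ with $v\in A_t$ and $1\le t\le T-w$. All other $R_x$ angles are zero. The set $K$ has the stated size.

After regrouping, the circuit prepares $(|\mathbf 0\rangle\pm|\mathbf 1_s\rangle)/\sqrt2$ and then, for $t=1,\dots,T$, applies
$$h_{A_t}^\dagger\Big(\prod_{v\in A_t}e^{-i\eta_{t,v}X_v/2}\Big)Ch_{A_t}=\Big(\prod_{v\in A_t}e^{-i\eta_{t,v}Z_v/2}\Big)h_{A_t}^\dagger Ch_{A_t},$$
where $\eta_{t,v}=0$ for $t>T-w$. By (S3), the first branch stays at $\mathbf 0$. The second branch evolves as follows.

- Step $t\le w$ switches on level $t$, because the only neighbor of such a site with bit 1 is its parent.
- The middle steps leave the indicator of $J$ unchanged, by the parity assumption.
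- The last $w$ steps switch the levels off again and leave $\mathbf 1_s$.

Each angle in $K$ therefore acts on a bit that is 0 in the first branch and 1 in the second. It contributes a relative phase $e^{i\eta_{t,v}}$. The signs from (S3) do not depend on these angles, and we choose the initial sign to cancel them. The layer $C$ of block $L$ fixes both branches. ∎

If $J$ is an interval of $2p+1\le N-1$ sites, let $A$ consist of its second, fourth, …, $2p$-th sites. For any root we have $w\le2p$, and
$$|K|=p(L-2w)\ge p(L-4p).\tag{S4}$$

For a triple of consecutive sites $(j,j+1,j+2)$, define two maps on bit strings:
$$\mathsf A_j:\ x_{j+1}\mapsto x_j+x_{j+1}+x_{j+2},\qquad\mathsf B_j:\ x_j\mapsto x_j+x_{j+1}+x_{j+2}.$$
Call $\mathsf A_j$ a *copy*, and call $\mathsf A_j$ followed by $\mathsf B_j$ a *move*. On an open chain we allow $j=N-1$, with $x_{N+1}=0$ and $Z_{N+1}=I$.

**Lemma 4.** *Choose disjoint triples, with a copy or a move on each. Five blocks with Clifford angles, called a round, implement all these maps up to diagonal phases. The angles vanish outside the first two sites of each triple. Both maps fix $000$, and they act as follows for $c\in\{0,1\}$.*

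| | forward, on bits $x$ | backward, on strings $Z^z$ |
|---|---|---|
| copy | $100\mapsto110$ | $(1,1,c)\mapsto(0,1,1+c)$ |
| move | $100\mapsto010$ | $(1,0,c)\mapsto(0,1,c)$ |

*Proof.* By (S3), the two blocks $(h_{j+1}^\dagger C)(h_{j+1}C)$ implement $\mathsf A_j$ up to signs.

For $\mathsf B_j$, put $H=h_jh_{j+1}$. We use $CX_{j+1}C=Z_jX_{j+1}Z_{j+2}$, an identity also exploited in [5]. Three blocks give
$$\big(H^\dagger C\big)\big(e^{i\pi X_{j+1}/4}C\big)\big(He^{i\pi X_j/4}C\big)=\exp\Big[\frac{i\pi}4X_j\big(I-Z_{j+1}Z_{j+2}\big)\Big]\,C .$$
The exponential is $I$ when $x_{j+1}=x_{j+2}$ and $iX_j$ otherwise. For a copy, set the angles on the triple in these three blocks to zero.

These identities hold simultaneously on disjoint triples, since the middle sites are independent and each conjugated generator is supported in its own triple. Diagonal phases do not affect the propagation of $Z^z$. Backward, $\mathsf A_j$ sends $Z_{j+1}$ to $Z_jZ_{j+1}Z_{j+2}$, and $\mathsf B_j$ sends $Z_j$ to the same product. Each fixes the other $Z_n$. The table follows. ∎

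## Proof of Theorem 1

In each case we construct $\mu$ and $K$ such that, for every $k\in K$,

1. $|\partial_kf(\mu)|=1$;
2. the exposure of $O$ at $\mu+\frac\pi2\mathbf 1_k$ is at most $\kappa$.

Lemma 1 then gives all the statements about expectations. Since $|\partial_kf|\le1$, the variable $\sum_{k\in K}\big(1-(\partial_kf)^2\big)$ is nonnegative, and its mean is at most $|K|\kappa\sigma^2$. Markov's inequality gives the probability bound.

**Case (a).** Choose an interval $J$ of $2p+1$ sites containing $s$. Set the first $L-1$ blocks by Lemma 3 and the last block by Table I. Equation (S4) gives the size of $K$.

Through the last rotations, $O$ propagates to $\pm Y_s\prod_{n\ne s,\ o_n\ne I}Z_n$. If only the parameters in $K$ vary, Lemma 3 gives $f=\pm\sin\Sigma$. This proves property 1.

Apply Lemma 2 with $D=J$ to the remaining layers. At $\mu+\frac\pi2\mathbf 1_k$, the string stays within the support of $O$, the interval $J$ and its at most two outer neighbors. These are at most $S+2p+2$ sites, each carrying $2L$ rotations. This proves property 2.

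**Case (b).** We build the circuit backward. In the last block, use the row $n\ne s$ of Table I on every site. Then $O$ propagates to $\pm Z^z$ for some $z\ne0$, with exposure at most $2N$.

Let $q$ be the largest integer with $2^q\le L/40$. Then $q\ge2$ and $2^q>L/80$. We perform stages $i=2,\dots,q$.

In stage $i$, cut the sites into consecutive segments of length $2^i$, the last possibly shorter. Sweep all segments in parallel. In a segment $\{a,\dots,b\}$, spend one round on each $j=a,\dots,b-2$, according to the current string $z$:

- if $z_j=0$, do nothing;
- if $z_j=z_{j+1}=1$, use a copy on $(j,j+1,j+2)$;
- if $z_j=1$ and $z_{j+1}=0$, use a move.

By Lemma 4, this clears $z_j$, leaves earlier sites unchanged and does not increase the weight. After stage $i$, each segment has weight at most 2. At the start of every round of stage $i$, the total weight is therefore at most
$$w_i=2\lceil N/2^{i-1}\rceil\le4N/2^i+2.$$
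For $i=2$ this holds because $w_2\ge N$.

Every triple used in a round has $z_j=1$. By Lemma 2, it can add only the sites $j-1$, $j+1$ and $j+2$ to the support during that round. The weight thus never exceeds $4w_i$. Stage $i$ has at most $5\cdot2^i$ blocks, so its exposure is at most
$$2\cdot4w_i\cdot5\cdot2^i\le160N+80\cdot2^i.$$
Together the stages use at most $10\cdot2^q\le L/4$ blocks and have exposure at most $160N(q-1)+4L$. They leave a string $\pm Z^{z'}$ whose weight satisfies
$$1\le S'\le2\lceil N/2^q\rceil\le160N/L+2.$$

There remain $L'\ge L/2\ge4p+2$ blocks at the start of the circuit. Set them by case (a) for the observable $Z^{z'}$. Property 1 follows, with $|K|\ge p(L/2-4p)\ge pL/4$. A shift of a parameter in $K$ does not affect the propagation through the stages. The total exposure is therefore at most
$$2N+160N(q-1)+4L+2L(S'+2p+2)\le160N(q+2)+12L+4pL .$$
This is at most $160N\log_2L+16pL$, which proves property 2. ∎

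## Proof of Theorem 2

**Part (a).** Expectations and standard deviations $\operatorname{sd}$ in this part refer to $|\mathbf 0\rangle$. Delete the first layer $C$, which fixes this state. Let $V_l$ be the circuit up to and including the $R_x$ layer of block $l$, and put $\widetilde O=U^\dagger OU$. For $a\in\mathbb R^m$, define
$$B_{l,n}=V_l^\dagger\big(a_{2l-1,n}X_n+a_{2l,n}Y_n\big)V_l,\qquad B=\sum_{l,n}B_{l,n}.$$
Differentiation gives $a\cdot\nabla f=\frac i2\langle[B,\widetilde O]\rangle$. Replacing $B$ by $B-\langle B\rangle$ and applying Cauchy–Schwarz yields
$$|a\cdot\nabla f|\le\operatorname{sd}(B)\,\|O\|.$$

Because $X$ and $Y$ anticommute, $b_{l,n}:=\|B_{l,n}\|$ satisfies $b_{l,n}^2=a_{2l-1,n}^2+a_{2l,n}^2$.

The operator $B_{l,n}$ is supported within distance $l-1$ of $n$. Since $|\mathbf 0\rangle$ is a product state, its covariance with $B_{l,n'}$ vanishes for all but at most $d_l=\min\{N,4l-3\}$ values of $n'$. Each covariance is at most $(b_{l,n}^2+b_{l,n'}^2)/2$. The variance of $\sum_nB_{l,n}$ is therefore at most $d_l\sum_nb_{l,n}^2$. The triangle inequality and Cauchy–Schwarz now give
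$$\operatorname{sd}(B)\le\sum_l\Big(d_l\sum_nb_{l,n}^2\Big)^{1/2}\le\Big(\sum_ld_l\Big)^{1/2}\|a\|.$$
Finally, $\sum_ld_l\le\min\{NL,2L^2\}$. Take $a=\nabla f$.

**Part (b).** We may assume $\sigma^2\le1/(2L)$. Otherwise, write each Gaussian as a sum of two independent Gaussians, one of variance $1/(2L)$, and condition on the other. By (S2), it suffices to show that
$$\mathbb Ef(\mu+\sigma\xi)^2\le e^{-N\sigma^2/56}\qquad\text{for every }\mu\in\mathbb R^m.\tag{S5}$$

*Step 1: reduction to random bits.* On each site select one angle of the last block: the $R_x$ angle if $o_n=Y$, and the $R_y$ angle otherwise. Call its fluctuation $\eta_n\sim\mathcal N(0,\sigma^2)$, and condition on all other angles.

By (S1), the last rotations send $o_n$ to $(\cos\eta_n+i\sin\eta_n\,g_n)\tau_n$. Here $g_n$ and $\tau_n$ are fixed anticommuting Hermitian unitaries on site $n$. Let $V$ be the circuit before these rotations. For $b\in\{0,1\}^N$, define the unitary
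$$T_b=V^\dagger\Big(\bigotimes_ng_n^{b_n}\tau_n\Big)V.$$
Expanding the product and using $\mathbb E\sin\eta_n\cos\eta_n=0$ gives
$$\mathbb Ef^2=\mathbb E_b\,|\langle\mathbf 0|T_b|\mathbf 0\rangle|^2 .$$
The bits $b_n$ are independent and equal 1 with probability $\beta=(1-e^{-2\sigma^2})/2\in[\sigma^2/2,\sigma^2]$.

*Step 2: factorization.* Choose $M=\lfloor N/(7L)\rfloor\ge N/(14L)$ disjoint intervals of $7L$ sites. Let $\Pi_\nu$ project the middle $3L$ sites of interval $\nu$ onto zeros, and put
$$q_\nu(b)=\langle\mathbf 0|T_b^\dagger\Pi_\nu T_b|\mathbf 0\rangle\in[0,1].$$
Conjugation by $V$ or $V^\dagger$ enlarges a support by at most $L$ sites on each side. Hence $T_b^\dagger\Pi_\nu T_b$ is supported in interval $\nu$ and depends only on the bits there. Since $|\mathbf 0\rangle\langle\mathbf 0|\le\prod_\nu\Pi_\nu$,
$$\mathbb Ef^2\le\mathbb E_b\prod_\nu q_\nu(b)=\prod_\nu\mathbb E_b\,q_\nu(b).$$

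*Step 3: the effect of one bit.* Let $n$ be one of the middle $L$ sites of interval $\nu$. Put $G=V^\dagger g_nV$ and $u=\langle\mathbf 0|G|\mathbf 0\rangle$. Then $G$ is supported on the middle $3L$ sites, $T_{b+\mathbf 1_n}=GT_b$, and $T_b^\dagger GT_b=-G$.

Let $P_\pm=(I\pm G)/2$. On those $3L$ sites $\Pi_\nu$ has rank one, so $P_\pm\Pi_\nu P_\pm\le\frac{1\pm u}2P_\pm$. It follows that
$$\Pi_\nu+G\Pi_\nu G=2\big(P_+\Pi_\nu P_++P_-\Pi_\nu P_-\big)\le I+uG.$$
Taking the expectation in $T_b|\mathbf 0\rangle$ gives
$$q_\nu(b)+q_\nu(b+\mathbf 1_n)\le1-u^2\le1.\tag{S6}$$

*Step 4: averaging.* Fix the bits outside the middle $L$ sites. Let $q^0$ be the value of $q_\nu$ when the middle bits all vanish. By (S6), $1-q_\nu\ge q^0$ whenever exactly one middle bit is 1. Since $L\beta\le1/2$, we have $(1-\beta)^L\ge1/2$, and
$$\mathbb E(1-q_\nu)\ge(1-\beta)^L(1-q^0)+L\beta(1-\beta)^{L-1}q^0\ge\frac{L\beta}2\ge\frac{L\sigma^2}4 .$$
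Therefore $\mathbb Ef^2\le(1-L\sigma^2/4)^M\le e^{-N\sigma^2/56}$, which is (S5). ∎

## Proof of Theorem 3

Lemma 1 gives $\mathbb E\|\nabla f\|^2=\sum_Qc_Q^2\,\mathbb E\|\nabla f_Q\|^2$. Keeping only $Q=P$ and applying Theorem 1 proves the first claim.

In case (a), once $s$ and $J$ are fixed, the point $\mu$ depends on the observable only through Table I. Away from the root, that table treats $I$ and $Z$ alike. The same $\mu$ therefore serves every $Q\in\mathcal K$, and Theorem 1(a) applies to each. ∎

## Proof of Theorem 4

**The centers.** Put $M=\lfloor N/(4p+2)\rfloor$, so that $1\le M\le N/(4p)$. Partition the sites into $2M$ consecutive intervals with lengths between $2p+1$ and $4p+2$. Color them 1 and 2 alternately.

Draw, independently and uniformly, a string $x\in\{0,1\}^N$, a color $r\in\{1,2\}$, and an angle $\phi$ among $2M+1$ equally spaced points of the circle. Write $x=x^1+x^2$, where $x^r$ is supported on color $r$. Put $y^1=0$ and $y^2=x^1$. An interval is *active* if it has color $r$ and $x$ does not vanish on it. The center $\mu(x,r,\phi)$ has three parts, and all unspecified angles are zero.

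1. *The first $L_1-26p$ blocks.* Apply Lemma 3, with this number of blocks, to the first $2p+1$ sites of each active interval $\nu$, rooted at its first site. These circuits do not interact, because the sites between them stay in $|0\rangle$. By (S4), each has a parameter set $K_\nu$ of size
$$\lambda=p(L_1-30p)\ge pL_1/2.$$
In the last of these blocks, apply $R_x(\pi/2)$ to each root. If $\Sigma_\nu$ is the sum of the angles in $K_\nu$, the root now has $\langle Z\rangle=\sin\Sigma_\nu$. Up to a phase it is $|0\rangle$ at $\Sigma_\nu=\pi/2$ and $|1\rangle$ at $\Sigma_\nu=-\pi/2$. At the center, set one angle of each $K_\nu$ to $\phi$.

2. *The next $26p$ blocks.* In each active interval, let $a$ be the first site and $j^*$ the last site where $x$ is 1. For $j=a,\dots,j^*-1$, perform a copy on $(j,j+1,j+2)$ if $x_j=1$, and a move otherwise. The bit at $j+2$ is zero at that moment. Triples belonging to different active intervals are disjoint, so the intervals run in parallel. By Lemma 4, these rounds fix $\mathbf 0$ and send the string with a 1 at every active root to $x^r$. Then flip the bits of $y^r$ with one block of $R_x(\pi)$ gates. This takes at most $5(4p+1)+1\le26p$ blocks. Pad with zero-angle blocks, which are diagonal.

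3. *The last $L_0$ blocks* are those of $U_0$.

**The gradient at the centers.** Write $\mathcal E(x)=\langle x|U_0^\dagger OU_0|x\rangle$. Fix $x$ and $r$, and let only the parameters in the sets $K_\nu$ vary. The cost is a function $\Phi$ of the at most $M$ sums $\Sigma_\nu$, of trigonometric degree at most one in each.

Let $F(\phi)$ be its value when every $\Sigma_\nu=\phi$. Then $F$ is a trigonometric polynomial of degree at most $M$, and by construction
$$F(\pi/2)=\mathcal E(y^r),\qquad F(-\pi/2)=\mathcal E(y^r+x^r).$$
Put $\Delta_r=\mathcal E(y^r)-\mathcal E(y^r+x^r)$. Let $v(\theta)$ be the part of $\nabla f(\theta)$ indexed by $\bigcup_\nu K_\nu$. By Cauchy–Schwarz,
$$\|v(\mu)\|^2=\lambda\sum_\nu(\partial_\nu\Phi)^2\ge\frac\lambda M F'(\phi)^2.$$

The function $F'^2$ has degree at most $2M$, so its average over the $2M+1$ points equals its average over the circle. Both arcs between $-\pi/2$ and $\pi/2$ contribute at least $|\Delta_r|$ to $\int|F'|$. Hence
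$$\mathbb E_\phi F'(\phi)^2\ge\Big(\frac1{2\pi}\int_0^{2\pi}|F'|\Big)^2\ge\frac{\Delta_r^2}{\pi^2}.$$
Since $\Delta_1+\Delta_2=\mathcal E(0)-\mathcal E(x)$, we have $\mathbb E_r\Delta_r^2\ge(\mathcal E(0)-\mathcal E(x))^2/4$. Since $\mathbb E_x\mathcal E(x)=\bar O$, Jensen's inequality gives
$$\mathbb E_\mu\|v(\mu)\|^2\ge\Gamma:=\frac{\lambda\delta^2}{4\pi^2M}\ge\frac{p^2L_1\delta^2}{2\pi^2N}.\tag{S7}$$

**The Gaussian fluctuations.** All third derivatives of $f$ are bounded by $\Lambda$. Add the fluctuations one coordinate at a time and apply Taylor's theorem. The linear terms have mean zero, so
$$\big|\mathbb E_\xi\,\partial_kf(\mu+\sigma\xi)-\partial_kf(\mu)\big|\le\frac{m\sigma^2\Lambda}2\le\frac{p\delta}{\pi N}\le\frac\delta{4\pi M}.$$
The vector $v$ has at most $M\lambda$ entries. Therefore $\|\mathbb E_\xi v(\mu+\sigma\xi)-v(\mu)\|\le\sqrt\Gamma/2$ for every center. By Jensen's inequality, Minkowski's inequality and (S7),
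$$\mathbb E\|\nabla f\|^2\ge\mathbb E_\mu\big\|\mathbb E_\xi v(\mu+\sigma\xi)\big\|^2\ge\frac\Gamma4\ge\frac{p^2L_1\delta^2}{80N}.\qquad∎$$

## Discussion remark

The proofs of Lemmas 1–3 apply to $CZ$ layers on any graph. The proof of Theorem 2(a) applies as well, with $d_l$ replaced by the largest size of a ball of radius $2l-2$.

For example, consider a $\sqrt N\times\sqrt N$ square lattice. Take a square of side $2p+1$ containing the root. Within it, let $J$ consist of the row through the root and every second column, starting with the first. This is an induced tree of height at most $4p$. Its columns contain an independent set of at least $p^2-1$ sites that have exactly two neighbors in $J$.

Choose $p$ to be a small constant multiple of $\min\{L,\sqrt N\}$. For $L$ and $N$ above a constant and $\sigma^2\le1/m$, the proof of Theorem 1(a) then gives $\mathbb E\|\nabla f\|^2=\Omega(L\min\{L^2,N\})$ for every non-identity Pauli string. The upper bound $\sum_ld_l$ has the same order, so Gaussian mixtures also attain the optimal order in two dimensions.
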